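# Learnable Predictions for Online Routing and Load Balancing without Large Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Requests arrive online, each drawn independently from its own distribution. Each must be served by one of its options, such as a path in a network, and the goal is to minimize the largest load on $m$ resources. Learned predictions give nearly optimal solutions when the optimum is $\Omega(\log m)$ times the size of a request. Without this assumption, the best competitive ratio known for requests that use several resources at once is $O(\log m/\log\log m)$.

We show that if every option uses at most $d$ resources, then one predicted weight per resource yields the ratio $O(\log\log m\cdot(\log d+\log\log m))$, however many options a request has. For routing along paths of polylogarithmic length this is $O((\log\log m)^2)$. The weights are learnable from polynomially many past instances, and the guarantee degrades logarithmically under distribution shift. We also show that every algorithm has ratio $\Omega(\log\log m+\log d/\log\log d)$, even if it knows the distributions.

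## 1 Introduction

Online routing and online load balancing have worst-case competitive ratio $\Theta(\log m)$ [1, 5]. Lavastida, Moseley, Ravi and Xu [13] asked whether such bounds can be beaten by predictions that are provably learnable and that survive changes in the input. They gave positive answers for restricted assignment and for flow allocation in acyclic networks. Their learning theorems concern fractional solutions and assume that loads are large compared to single requests.

This assumption makes loads concentrate, so that it suffices to learn a good plan for the average instance. Without it, some resources receive far more than their expected demand. The algorithm must then divert requests, without overloading the scarce resources to which many other requests might also be diverted. We ask what predictions can achieve in this regime.

**Online Load Balancing with Sparse Options:** There are $m$ resources, and $n$ jobs arrive in order. A job is a finite nonempty set of *options*. An option is a vector in $\mathbb R_+^m$ with at most $d\le m$ nonzero entries. The algorithm irrevocably picks one option for each arriving job. The *makespan* is the largest entry of the sum of the chosen vectors. The case $d=1$ is scheduling on unrelated machines, and vector scheduling in $d$ dimensions is another special case.

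**Online Routing:** The resources are the edges or nodes of a capacitated network. A job has a source, a destination and a demand. Its options are its paths of length at most $d$, and the makespan is the congestion. In an acyclic network of depth $d$, this allows all paths. A job may have exponentially many options.

### 1.1 Overview of Results for Routing and Load Balancing

**Theorem 1 (Upper Bound, Informal).** *For independent jobs there is a prediction, consisting of a scale and one weight per resource, with the following properties.*

1. *(Competitiveness) An integral online algorithm using the prediction is $O(\log\log m\cdot(\log d+\log\log m))$-competitive, with no assumption on job sizes. (Theorem 3)*
2. *(Learnability) The prediction can be learned from $\mathrm{poly}(m,\log n)$ sample instances. (Theorem 4)*
3. *(Instance Robustness) Tolerating every input distribution within relative entropy $\kappa$ of the training distribution adds $O(\log(2+\kappa))$ to the second factor. (Theorem 5)*
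4. *(Worst-Case Robustness) The ratio is $O(\log m)$ for every input and every prediction. (Theorem 5)*

**Theorem 2 (Lower Bounds, Informal).** *Even with known distributions and fractional assignments, the competitive ratio is $\Omega(\log\log m+\log d/\log\log d)$. For routing in acyclic networks of unbounded depth it is $\Omega(\sqrt{\log m}/\log\log m)$. (Theorem 6)*

The optimal ratio is therefore $\log(d\log m)$, up to a factor $O(\log\log m)$ in either direction. We do not close this gap. The online algorithm runs in time polynomial in $n$, $m$ and the number of options. The learning procedure uses few samples but is not computationally efficient.

### 1.2 Related Work

**Algorithms with Predictions:** Lattanzi et al. [12] introduced predicted machine weights for restricted assignment. Li and Xian [14] and Cohen and Panigrahi [9] extended them to unrelated machines. Faw, Singla and Wang [10] obtain the ratio $1+\epsilon$ for arbitrary vector options from a single sample instance. They require the optimum to be $\Omega(\epsilon^{-2}\log m)$ times the largest entry.

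**Stochastic Arrivals:** For general sizes, independent rounding [16] of the expected instance gives $O(\log m/\log\log m)$. To our knowledge, better bounds were known only for $d=1$.

Azar et al. [4] proved the bound $\Theta(\log\log m)$ for unit jobs with two uniformly random choices. Bansal, Prabhu, Singla and Sundaram [6] obtained it for i.i.d. edges of any known graph. Cheng, Jia and Peng [8] obtained it for i.i.d. jobs on unrelated machines. In these cases our bound is weaker by a factor $\log\log m$. Some advance information is necessary, since for $d=1$ the ratio is $\Theta(\sqrt{\log m})$ in random order and under an unknown i.i.d. distribution [3, 11].

**Other Related Work:** Our algorithm isolates small clusters of difficult jobs and treats each with a worst-case method. This idea goes back to Beck [7] and is used for load balancing in [6, 12, 14]. Doubly exponential scales appear in [6]. The worst-case method is the $\ell_q$ greedy rule of Awerbuch et al. [2]. The safeguard against bad predictions is in the spirit of Mahdian et al. [15].

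## 2 Algorithms with Learnable and Instance-Robust Predictions

The input is drawn from $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_n$ and arrives in index order. Each $\mathcal D_j$ has finite support, whose size enters none of our bounds. We write $\mathrm{OPT}$ for the optimal integral makespan of the realized input and $\mathrm{ALG}$ for that of the algorithm. The competitive ratio is $\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]$. Logarithms are binary, and $m\ge4$.

A prediction is a pair $(T,\mu)$. The scale $T$ is *valid* if $\Pr[\mathrm{OPT}\le T]\ge1/2$. For example, $2\,\mathbb E[\mathrm{OPT}]$ is valid. The weights $\mu$ lie in
$$\mathcal W=\Big\{\mu\in[1,\infty)^m:\ \sum_u\mu_u=2m\Big\}.$$

As in [13], learnability is measured by the number of independent instances needed to find a useful prediction. For instance robustness we measure change between input distributions, and the new distribution may have arbitrary correlations.

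| Jobs | Arrivals | Size assumption | Ratio | Reference |
|---|---|---|---|---|
| Restricted assignment (fractional) | independent | small jobs | $1+\epsilon$ | [13] |
| Vector options | independent | small jobs | $1+\epsilon$ | [10] |
| Unrelated machines | i.i.d. | none | $\Theta(\log\log m)$ | [4, 6, 8] |
| Vector options | independent | none | $O(\log m/\log\log m)$ | via [16] |
| Vector options, $d\le\mathrm{polylog}\,m$ | independent | none | $O((\log\log m)^2)$ | This paper |

*Table 1: Comparison with earlier guarantees.*

**Paper Organization:** Sections 3 to 6 give the formal statements and an overview. Appendix A defines the algorithm, Appendix B constructs the weights, and Appendix C bounds the makespan. Appendices D and E prove learnability and the lower bounds.

## 3 Routing and Load Balancing: Existence of Weights

For $\delta\in(0,1/2)$ put
$$\Delta=\log\big(d\log(m/\delta)\big),\qquad r=\log\Big(2+\frac{\log m}{\Delta}\Big)=O(\log\log m).$$

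**Theorem 3.** *There is an online algorithm with the following property. For every $\mathcal D$, every valid $T$ and every $\delta$, there are weights $\mu\in\mathcal W$ such that, with probability at least $1-\delta$,*
$$\mathrm{ALG}=O\big(\Delta\cdot(\mathrm{OPT}+rT)\big).$$
*For $\delta=1/m$ we also have $\mathbb E[\mathrm{ALG}]=O(\Delta r)\cdot(T+\mathbb E[\mathrm{OPT}])$.*

### Technical Overview

The weights act as prices, and a job normally takes its cheapest option. A resource that is chosen too often is closed. The jobs it then blocks are grouped into *clusters*. Each cluster has a price *ceiling* and balances its jobs greedily over the options below that ceiling. The ceiling rises when a linear program shows that it is too low. The proof has three main steps.

**Ceilings Are Affordable:** Suppose that some jobs cannot be scheduled below their ceiling. We embed random parts of them into many independent instances. With constant probability, three of the offline solutions must then pay a high price for jobs at one common resource. Independence cubes the probability of paying such a price. This leaves room to raise the ceiling well beyond what is needed, so $O(r)$ scales suffice.

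**Cheap Resources Are Not Reused Too Often:** An expensive option may also use very cheap resources, which cannot happen for unit jobs with $d=1$. One resource could therefore be claimed again at each of $\log m$ price levels. We forbid such claims in the linear program. If this causes infeasibility, then two independent rare events have occurred, one among cheaper jobs and one among more expensive jobs. Raising the ceiling is again affordable.

**Clusters Are Small:** The resources that a job visits depend on the other jobs in its cluster, so we cannot count witness trees in a fixed graph. We instead study an imaginary run in which closures are inserted independently, at no less than twice their true rate. A fixed point argument gives weights under which each resource rarely joins a cluster in that run. A cluster involving $t$ closures is then about $2^t$ times more frequent there than in the real run. The imaginary run has at most $m$ disjoint clusters, so large real clusters are unlikely.

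## 4 Routing and Load Balancing: Learnability of Predictions

**Theorem 4.** *Given $\mathrm{poly}(m,\log n,\log(1/\delta))$ independent instances from $\mathcal D$, one can find, with probability at least $1-\delta$, a valid $T\le8\,\mathbb E[\mathrm{OPT}]$ and weights $\mu$ for which the conclusions of Theorem 3 hold.*

**Technical Overview:** The analysis uses the weights only through polynomially many inequalities on expectations, each with a factor two to spare. These can be checked on samples, uniformly over a net of $\mathcal W$.

## 5 Routing and Load Balancing: Robustness

**Theorem 5.** *The algorithm of Theorem 3 satisfies $\mathrm{ALG}=O(\log m)\,\mathrm{OPT}$ for every input and every prediction. Moreover, let $\kappa\ge0$, and take $(T,\mu)$ as in Theorem 3 with $\delta=m^{-\kappa-1}$. If the input is drawn from any $\mathcal D'$ with $\mathrm{KL}(\mathcal D'\|\mathcal D)\le\kappa$, then with probability at least $1-1/\ln m$,*
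$$\mathrm{ALG}=O\big(\log d+\log(2+\kappa)+\log\log m\big)\cdot(\mathrm{OPT}+T\log\log m).$$

*Proof.* The first claim follows from inequality (1) in Appendix A. For the second, let $\pi$ be the probability under $\mathcal D'$ that the bound of Theorem 3 fails. The data processing inequality gives $\kappa\ge\pi\ln(1/\delta)-\ln2$. Hence $\pi\le1/\ln m$. ∎

## 6 Lower Bounds

**Theorem 6.** *The following bounds on the competitive ratio hold for randomized fractional algorithms that know $\mathcal D$.*

1. *For all $d\le m$, the ratio is $\Omega(\log d/\log\log d)$.*
2. *For $d\le2^{\sqrt{\log m}}$, the same bound holds for routing unit demands in acyclic networks with unit capacities and depth at most $d$.*
3. *For unit jobs with $d=1$ and every integer $b\ge1$, the ratio is $\Omega(\log(2+(\log m)/b))$ on distributions with $\mathbb E[\mathrm{OPT}]=\Theta(b)$.*

By part 3, the assumption $\mathbb E[\mathrm{OPT}]=\Omega(\log m)$ of [13] is needed even for a constant ratio.

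## References

[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 1997.

[2] B. Awerbuch, Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan, J. Vitter. Load balancing in the $L_p$ norm. *FOCS*, 1995.

[3] O. Ayvazo, I. R. Cohen. Tight bounds for online load balancing in random order and under unknown i.i.d. arrivals. arXiv:2612.50517.

[4] Y. Azar, A. Broder, A. Karlin, E. Upfal. Balanced allocations. *SIAM J. Comput.*, 1999.

[5] Y. Azar, J. Naor, R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 1995.

[6] N. Bansal, M. Prabhu, S. Singla, S. M. Sundaram. Online graph balancing and the power of two choices. arXiv:2604.04159.

[7] J. Beck. An algorithmic approach to the Lovász local lemma I. *Random Structures & Algorithms*, 1991.

[8] Cheng, Jia, Peng. Result on unrelated machines with a known distribution, as reported in [3, Section 1.4].

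[9] I. R. Cohen, D. Panigrahi. A general framework for learning-augmented online allocation. *ICALP*, 2023.

[10] M. Faw, S. Singla, Y. Wang. Online allocation using few samples. arXiv:2609.17343.

[11] S. Im, R. Kumar, S. Li, A. Petety, M. Purohit. Online load and graph balancing for random order inputs. arXiv:2405.07949.

[12] S. Lattanzi, T. Lavastida, B. Moseley, S. Vassilvitskii. Online scheduling via learned weights. *SODA*, 2020.

[13] T. Lavastida, B. Moseley, R. Ravi, C. Xu. Learnable and instance-robust predictions for online matching, flows and load balancing. arXiv:2011.11743.

[14] S. Li, J. Xian. Online unrelated machine load balancing with predictions revisited. *ICML*, 2021.

[15] M. Mahdian, H. Nazerzadeh, A. Saberi. Online optimization with uncertain information. *ACM Trans. Algorithms*, 2012.

[16] P. Raghavan, C. Thompson. Randomized rounding. *Combinatorica*, 1987.

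[17] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.

## A The Algorithm

### A.1 Preliminaries

Scale so that $T=1$. An option is *admissible* if its entries are at most $1$, and a job with no admissible option is *huge*. The *empty job* has only the zero option. (If $T=0$, every job that is not huge takes its zero option, and only the treatment of huge jobs below is needed.)

Let $L$ be the least power of two that is at least $\max\{\log(m/\delta),L_0\}$. Set
$$z=dL,\quad N=z^4,\quad R=z^{10},\quad H=\lfloor\log_Rm\rfloor,\quad B=\lceil40\log R\rceil,\quad K=17\cdot256.$$
The absolute constant $L_0$ is large enough that estimates such as $O(z^3)\le z^4$ hold. We use the Chernoff bound in the form $\Pr[S\ge2\,\mathbb ES+t]\le e^{-t}$, for a sum $S$ of independent variables in $[0,1]$.

The rule *$q$-greedy* picks the option that least increases $\sum_ux_u^q$, where $x$ is the load vector.

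**Lemma 7.** *If $x\in\mathbb R_+^V$ satisfies $\sum_ux_u^q\le q\Lambda\sum_{u\in V}(x_u+\Lambda)^{q-1}$, then $\max_ux_u\le7q\Lambda(2|V|)^{1/q}$. The hypothesis holds for $q$-greedy with $\Lambda=\mathrm{OPT}$, where $V$ is the set of resources used by it or by an optimal solution.*

*Proof.* The term $q\Lambda(x_u+\Lambda)^{q-1}$ is at most $x_u^q/2$ if $x_u\ge6q\Lambda$, and at most $(7q\Lambda)^q$ otherwise. Hence $\sum_ux_u^q\le2|V|(7q\Lambda)^q$. For $q$-greedy, a job whose optimal option is $p$ increases the sum by at most $\sum_uq\,p(u)(x_u+\Lambda)^{q-1}$, where $x$ is the final load. Add this over all jobs. ∎

For an instance $X$, let $f(X)$ be the least number of jobs whose removal leaves a set that can be served by admissible options with makespan at most $2$.

**Lemma 8.** *If $X$ has independent jobs and $\Pr[\mathrm{OPT}(X)\le1]\ge1/2$, then $\mathbb E\,2^{f(X)}\le4$. In particular $\mathbb Ef(X)\le2$.*

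*Proof.* For an event $A$ in a product space, let $f_A(x)$ be the minimum over $x',x''\in A$ of $|\{j:x_j\notin\{x'_j,x''_j\}\}|$. Talagrand [17, Theorem 3.1.1] shows that $\mathbb E\,2^{f_A}\le\Pr[A]^{-2}$. For $A=\{\mathrm{OPT}\le1\}$ we have $f\le f_A$. ∎

**Lemma 9 (Resampling).** *Let $X$ have independent coordinates, let $\tilde X$ be an independent copy, and fix sets $S_j$ of outcomes. Put $\hat X_j=\tilde X_j$ if $X_j\in S_j$ or $\tilde X_j\in S_j$, and $\hat X_j=X_j$ otherwise. Then $\hat X$ has the law of $X$ and is independent of $\{(j,X_j):X_j\in S_j\}$.*

*Proof.* Given a value $X_j\in S_j$, we have $\hat X_j=\tilde X_j$. Given only that $X_j\notin S_j$, an outcome of $\tilde X_j$ outside $S_j$ is replaced by an independent one with the same conditional law. In both cases $\hat X_j$ has the law of $X_j$. ∎

### A.2 Reduction to the Core

We simulate two schedules. The second is $\lceil\log m\rceil$-greedy on all jobs. In the first, huge jobs are served by $q$-greedy with their own load counters, where from now on $q=\lceil\log z\rceil$. Every other job is sent by a fair coin to one of two independent copies of the *core* defined below. A copy that does not receive job $j$ receives the empty job instead.

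Each job is actually served as in the schedule that has the smaller makespan after serving it. The load inherited from either schedule is at most its makespan at the last time it was followed. If the first schedule has final makespan $\mathrm{ALG}_1$, Lemma 7 therefore gives
$$\mathrm{ALG}\le2\min\{\mathrm{ALG}_1,\ O(\log m)\,\mathrm{OPT}\}.\tag{1}$$

From now on $X$ is the input of one copy of the core. Its jobs are independent, none is huge, and each is empty with probability at least $1/2$. Lemma 8 applies to $X$.

### A.3 The Core

Job $j$ rounds each $\mu_u$ independently to an integer $w_{uj}\in\{\lfloor\mu_u\rfloor,\lceil\mu_u\rceil\}$ with mean $\mu_u$. Thus $\mu_u/2\le w_{uj}\le2\mu_u$. The core uses $\mu$ only through these integers. We regard them, and the job's other coins, as part of $X_j$. Ties are broken by a fixed rule.

Put $c_j(p)=\sum_uw_{uj}\,p(u)$. The *home option* $p_j$ is the admissible option of least cost $c_j$. The *height* $h(j)$ of a nonempty job is the least integer $h\ge0$ with $c_j(p_j)\le R^h$. A resource $u$ is *large* for $j$ if $p_j(u)>1/L$. It is *visible* in an option $p$ if $p(u)>1/N$. Let $\bar p$ be $p$ with its invisible entries set to zero.

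**Home Stage.** A *slot* is a pair $(u,s)$ of a resource and an integer $0\le s<\log L$. Job $j$ belongs to it if $2^{-s-1}<p_j(u)\le2^{-s}$. Let $n_s=2^{s+10}$ and $k_s=24n_s+B$.

Initially all resources are open. A job is *blocked* if one of its large resources is closed. Any other job takes its home option. Suppose that afterwards some slot $(u,s)$ with $u$ open contains $k_s$ jobs served at home. We pick one such slot and call these jobs its *seed*. The *resources of the seed* are all large resources of its jobs, and they are now closed.

A seed has $O(z)$ resources. The seeds created in this way have distinct slots and disjoint sets of jobs, because all large resources of a job are closed once it is in a seed.

**Cluster Stage.** A *cluster* consists of seeds, blocked jobs, a set of resources and an integer *ceiling* $y$. Distinct clusters have disjoint resource sets. To *grow* a cluster by some resources, we add them and merge the cluster with all clusters containing any of them. The merged cluster takes the largest ceiling. A cluster is *live* if it has at most $3L$ seeds and at most $N$ blocked jobs, and *dead* otherwise.

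A new seed starts a cluster with ceiling $0$ and grows it by the seed's resources. A blocked job $j$ starts a cluster with ceiling $h(j)+20$ and grows it by its large resources. While its cluster is live, the job repeats three steps.

1. **Test.** Perform the tests below. For each slab $[a,a+\ell)$ that fails, raise $y$ to at least $a+20\ell$. Then give every resource of the cluster the *stamp* $y$, keeping all older stamps. We call the cluster at this moment a *state*.
2. **Propose.** If $y\le H$, the available options are the admissible ones with $c_j(p)\le R^y$. If $y>H$, all options are available. Choose an available $p$ minimizing $\sum_u[(x_u+\bar p(u))^q-x_u^q]$. Here $x$ is the sum of $\bar p'$ over the options $p'$ already assigned to blocked jobs of this cluster.
3. **Touch.** Select each resource $u$ with probability $\min\{1,Np(u)\}$, using fresh coins. Grow the cluster by the selected resources. If no merge occurred, assign $p$ to $j$ and stop.

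A *slab* is an interval $[a,a+\ell)$ where $\ell$ is a power of two and $a\ge0$ is a multiple of $\ell$. It is tested if $a+10\ell\le H$. It *passes* if the cluster's blocked jobs with heights in the slab have a fractional assignment satisfying three conditions.

- Job $j$ uses only admissible options with $c_j(p)\le R^{a+10\ell}$.
- No resource that is *forbidden* for $j$ is visible in these options. A resource $u$ of the cluster is forbidden for $j$ if it carries a stamp $y'\le a$ with $R^{y'}\ge w_{uj}R^{25\ell}$.
- The visible entries put load at most $K$ on each resource of the cluster.

This is a linear program. If a cluster dies, we abandon the first schedule and set $\mathrm{ALG}_1=\infty$.

Each repetition of the three steps follows a merge. So the history of a live cluster contains at most $3N$ proposals, and the cluster has at most $z^6$ resources. One growth step merges $O(z)$ clusters. If these are all live, the result has at most $z^3$ seeds, $z^6$ blocked jobs and $z^8$ resources.

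## B Existence of Useful Weights

### B.1 Phantom Runs and Demands

We now allow any nonempty set of indexed jobs belonging to a slot to be called a seed of that slot. Let $\mathcal S$ be a family of seeds with distinct slots. It *blocks* job $j$ if a large resource of $j$ is a resource of some seed whose indices are all below $j$.

Let $\mathrm{Run}(\mathcal S,X)$ be the cluster stage applied to these seeds and to the jobs of $X$ that they block. Each seed enters just after its last index, with ties ordered by slot. The run continues past deaths and leaves jobs of dead clusters unassigned. Until the first death, the real execution is such a run.

An *episode* is the history of one cluster up to a moment when it is live or has just been formed from live clusters. A cluster contains every job that its seeds have blocked so far, and its decisions use only its own data. This gives the following fact.

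**Locality.** *An episode of $\mathrm{Run}(\mathcal S',X)$ with seed set $\mathcal S$ is also an episode of $\mathrm{Run}(\mathcal S,X)$. It is determined by $\mathcal S$ and the jobs blocked by $\mathcal S$ up to its end.*

The family $\mathcal P$ of *phantom seeds* is independent of $X$. Each slot $(u,s)$ is independently *on* with probability $\rho=2^{1-B}$. A slot that is on draws $k_s$ fresh copies of $X$. In each copy it picks the $t$-th job belonging to the slot, if there is one, for an independent uniform $t\in[n_s]$. The picked jobs, if any, form its seed.

Let $\nu(S)$ be the probability that the slot of $S$ produces $S$, and let $\nu(\mathcal S)=\prod_{S\in\mathcal S}\nu(S)$. A job $J$ in a seed is identified by its index, options and rounded weights. Let $\lambda(J)$ be its probability of occurring in $X$.

For $a\in\{0,\dots,H,\infty\}$, let $X^{<a}$ be $X$ with all jobs of height at least $a$ made empty. *Phantom run $a$* is $\mathrm{Run}(\mathcal P,X^{<a})$. Let $Y_u^a$ be the largest stamp of $u$ in this run, or $-\infty$ if there is none.

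For every instance fix a solution attaining $f$. Let $o_j$ be its option for job $j$, and let $\omega_j=c_j(o_j)$. For a removed job set $o_j=0$ and $\omega_j=2m$. An admissible option costs at most $4m$, so Lemma 8 gives
$$\mathbb E\sum_jc_j(p_j)\le16m,\qquad\mathbb E\sum_j\omega_j\le12m.\tag{2}$$

Define the *demands* on a resource $u$ by
$$g_u^{\rm home}=\frac1{128}\,\mathbb E\sum_jp_j(u),\qquad g_u^{\rm off}=\frac1{R\mu_u}\,\mathbb E\sum_{j:\ u\text{ visible in }p_j\text{ or }o_j}\big(c_j(p_j)+\omega_j\big),$$
$$g_u^a=R\cdot\Pr[u\text{ joins a cluster in phantom run }a]+\frac R{\mu_u}\,\mathbb E\,R^{Y_u^a}.$$
Inequalities such as $g^a\le2$ are meant for every $u$. We call $\mu$ *good* if all demands are at most $2$.

**Lemma 10.** *Suppose $g^{\rm home}\le2$.*

1. *Each resource is large for at most $256L$ jobs in expectation.*
2. *Each resource belongs to a phantom seed with probability at most $R^{-30}$.*
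3. *A seed $S$ of slot $(u,s)$ consisting of $k_s$ jobs with distinct indices has $\nu(S)\ge2\prod_{J\in S}2\lambda(J)$.*

*Proof.* Part 1 is immediate. The expected number of jobs in slot $(u,s)$ is at most $256\cdot2^{s+1}=n_s/2$. By independence and Markov's inequality, one draw picks a given job $J$ of the slot with probability between $\lambda(J)/(2n_s)$ and $\lambda(J)/n_s$.

A job belongs to at most $d$ slots, and $k_s/n_s\le24+B$. So the probability in part 2 is at most $\rho(24+B)\cdot256Ld\le R^{-30}$. For part 3, write $k=k_s$. Then
$$\nu(S)\ge\rho\,\frac{k!}{(2n_s)^k}\prod_J\lambda(J)\ge\rho\,4^k\prod_J\lambda(J)\ge2\cdot2^k\prod_J\lambda(J).\qquad∎$$

### B.2 Isolation

The next lemma shows that an episode which occurs in isolation usually survives the presence of the other phantom seeds.

**Lemma 11.** *Suppose $g^{\rm home}\le2$ and $g^a\le2$. For any set $\mathcal E$ of episodes,*
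$$\sum_{\mathcal S}\nu(\mathcal S)\Pr\big[\mathrm{Run}(\mathcal S,X^{<a})\text{ has an episode in }\mathcal E\text{ with seed set }\mathcal S\big]$$
*is at most twice the expected number of episodes in $\mathcal E$ in phantom run $a$.*

*Proof.* Fix $\mathcal S$ and condition on the jobs of $X^{<a}$ that it blocks. Suppose they produce an episode in $\mathcal E$ with seed set $\mathcal S$. Take the first one, and let it end at time $t$ with resource set $U$. Let $\mathcal P'$ consist of the phantom seeds in the slots not used by $\mathcal S$. Given $\mathcal S\subseteq\mathcal P$, the family $\mathcal P$ has the law of $\mathcal S\cup\mathcal P'$. So it suffices to show that the episode occurs in $\mathrm{Run}(\mathcal S\cup\mathcal P',X^{<a})$ with conditional probability at least $1/2$.

Apply Lemma 9 to the jobs of height below $a$ that $\mathcal S$ blocks. The resulting $\hat X$ is independent of the conditioning. Consider three bad events.

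- Some slot of $\mathcal S$ is on in $\mathcal P$. This has probability at most $z^3\rho$.
- Some resource of $U$ joins a cluster in $\mathrm{Run}(\mathcal P,\hat X^{<a})$. This has probability at most $2z^8/R$.
- For some $j\le t$ with $X_j\ne\hat X_j$, the family $\mathcal P$ blocks $X_j$ or $\hat X_j$. The expected number of indices $j\le t$ with $X_j\ne\hat X_j$ is at most $z^6+256Lz^8$. Since $\mathcal P$ is independent of $(X,\hat X)$, this event has probability at most $(z^6+256Lz^8)\cdot2dR^{-30}$.

These probabilities sum to less than $1/2$. Suppose no bad event occurs. Then $\mathcal P=\mathcal P'$, and it blocks the same jobs of $X^{<a}$ and $\hat X^{<a}$ up to time $t$. Hence $\mathrm{Run}(\mathcal P',X^{<a})$ avoids $U$ up to time $t$. By induction on the steps, $\mathrm{Run}(\mathcal S\cup\mathcal P',X^{<a})$ consists of this run and the given episode side by side, until the episode ends. ∎

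**Corollary 12.** *Under the same assumptions, for $t>0$,*
$$\Pr\big[\exists\,\mathcal S\subseteq\mathcal P:\ \mathrm{Run}(\mathcal S,X^{<a})\text{ gives }u\text{ a stamp }y\text{ with }R^y\ge t\big]\le\frac{4\mu_u}{Rt}.$$

*Proof.* Let $\mathcal E$ consist of the episodes that end with the first such stamp on $u$. By locality and a union bound, the probability is at most the sum in Lemma 11. Phantom run $a$ has at most one such episode. By Markov's inequality it has one with probability at most $2\mu_u/(Rt)$. ∎

### B.3 Failed Tests Are Rare

A state is *maximal* if it is not in the history of a later state. The states containing a given resource form a chain, so maximal states have disjoint resource sets.

**Lemma 13.** *Fix a phantom run $a^*$. Suppose that $g^{\rm home}$, $g^{\rm off}$ and all $g^a$ with $a<a^*$ are at most $2$. For a tested slab $\sigma=[a,a+\ell)$, let $Z_\sigma$ be the number of maximal states in whose history $\sigma$ failed. Then*
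$$R^{a+20\ell}\,\mathbb EZ_\sigma=O(mR^{-4}).$$

*Proof.* A slab without jobs passes, so assume $a<a^*$. Apply Lemma 9 to the nonempty jobs of height below $a$, obtaining $\hat X$. Say that a job $X_j$ of height at least $a$ *survives* if $\tilde X_j$ is not a nonempty job of height below $a$. In that case $\hat X_j=X_j$. Since $\tilde X_j$ is empty with probability at least $1/2$, the job survives with probability at least $1/2$.

Give each index $j$ an independent uniform color $\chi_j\in[256]$. Let $X^{(i)}_j=\hat X_j$ if $\chi_j=i$, and let it be a fresh sample otherwise. Then $X^{(1)},\dots,X^{(256)}$ are independent copies of $X$, jointly independent of $(X^{<a},\mathcal P)$. For a resource $u$ define the following events.

- $A_u^i$: some job $j$ of $X^{(i)}$ has $u$ visible in $p_j$ and $\omega_j>R^{a+10\ell}$.
- $M_u$: some job $j$ of height at least $a$, in some $X^{(i)}$, has $u$ visible in $p_j$ or $o_j$.
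- $E_u$: the event of Corollary 12 with $t=\mu_uR^{25\ell}/2$.
- $\Gamma_u$: either $E_u\cap M_u$ occurs, or $\mu_u\le R^{a+\ell}$ and at least three of the $A_u^i$ occur.

Markov's inequality and $g^{\rm off}\le2$ give $\Pr[A_u^i]\le2\mu_uR^{1-a-10\ell}$. If $\mu_u\le R^{a+\ell}$, three of these independent events occur with probability $O(\mu_uR^{3-a-28\ell})$.

For $a=0$ the event $E_u$ is empty. For $a\ge1$, a job of height at least $a$ has $c_j(p_j)>R^{a-1}$, so $\Pr[M_u]=O(\mu_uR^{2-a})$. Also $\Pr[E_u]\le8R^{-1-25\ell}$, and $E_u$ is independent of $M_u$. Altogether,
$$R^{a+20\ell}\Pr[\Gamma_u]=O(\mu_u)\big(R^{3-8\ell}+R^{1-5\ell}\big)=O(\mu_uR^{-4}).\tag{3}$$

Now condition on $(X,\mathcal P)$, and suppose that $\sigma$ fails in a cluster with resource set $U$. We claim that
$$\Pr\Big[\bigcup_{u\in U}\Gamma_u\ \Big|\ X,\mathcal P\Big]\ge\frac18.$$
Maximal states are disjoint, so the claim gives $\mathbb EZ_\sigma\le8\sum_u\Pr[\Gamma_u]$. The lemma then follows from (3).

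Suppose the claim is false. We construct an assignment that passes the test.

A cluster with ceiling at most $a$ contains only blocked jobs of height below $a$. By locality, $E_u$ therefore holds for every forbidden resource $u$. So with probability more than $7/8$, no forbidden resource has $M_u$. In particular, no forbidden resource is visible in the home option of a job of the slab, since that job survives with probability at least $1/2$.

For a surviving job $j$, take $o_j$ and $\omega_j$ from the solution of $X^{(\chi_j)}$. Call $j$ *costly* if it survives and $\omega_j>R^{a+10\ell}$. A surviving job that this solution removes is costly, because $R^{a+10\ell}\le m$. We divide the cluster's jobs in $\sigma$ into two groups.

*Jobs that are costly with probability at most $1/4$.* With probability at least $\frac12-\frac14-\frac18=\frac18$, such a job survives, is not costly, and has no forbidden resource visible in $o_j$. Assign it according to the law of $o_j$ conditioned on this event. Each of the $256$ solutions has makespan at most $2$. So this group puts load at most $8\cdot2\cdot256$ on any resource.

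*The remaining jobs.* Assign them their home options. Suppose their visible load on some $u\in U$ exceeds $256$. Then $u$ is visible in a home option of cost at most $R^{a+\ell-1}$, so $\mu_u\le2NR^{a+\ell-1}\le R^{a+\ell}$.

Let $\varphi_i$ be the fraction of this load that has color $i$. Each job contributes a fraction less than $1/256$, so $\mathbb E\sum_i\varphi_i^2\le2/256$. If at most two events $A_u^i$ occur, the fraction due to costly jobs is at most $(2\sum_i\varphi_i^2)^{1/2}$. This quantity has expectation at most $1/8$, whereas the expected fraction due to costly jobs exceeds $1/4$. So three of the $A_u^i$ occur with probability more than $1/8$, contrary to our assumption.

The two groups together put visible load at most $17\cdot256=K$ on each resource of $U$. So $\sigma$ passes, a contradiction. ∎

### B.4 The Fixed Point

**Lemma 14.** *For every $\mu\in\mathcal W$, both $\sum_u\mu_ug_u^{\rm home}$ and $\sum_u\mu_ug_u^{\rm off}$ are at most $m/4$. Under the assumptions of Lemma 13, $\sum_u\mu_ug_u^{a^*}\le m/(2H+4)$.*

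*Proof.* By (2), the first two sums are at most $32m/128$ and $2d\cdot28m/R$.

Let $Q$ be the sum of $R^y$ over the maximal states of phantom run $a^*$. The ceiling of a state comes from one of its jobs or from a failed test. A blocked job has $c_j(p_j)>1/L$, so $R^{h(j)+20}\le R^{21}c_j(p_j)$. Given $X$, each job is blocked with probability at most $dR^{-30}$. At most $2H\le2L$ slabs are tested. By (2) and Lemma 13,
$$\mathbb EQ\le16m\,dR^{-9}+O(LmR^{-4})=O(LmR^{-4}).$$

A state has at most $z^6$ resources, so $\sum_uR^{Y_u^{a^*}}\le z^6Q$.

A resource joins a cluster through a seed, or as a large resource of a blocked job, with probability at most $(1+256Ld)R^{-30}$. Otherwise it can join only in a Touch step. A proposal made at ceiling $y\le H$ selects resources of expected total weight at most $N\sum_u\mu_up(u)\le2NR^y$. For $y>H$ their total weight is at most $2m\le2R^y$. Each maximal state accounts for at most $3N$ proposals. Therefore
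$$\sum_u\mu_ug_u^{a^*}\le R\Big(2m(1+256Ld)R^{-30}+(6N^2+z^6)\,\mathbb EQ\Big)=O(z^9mR^{-3}),$$
which is at most $m/(2H+4)$. ∎

**Theorem 15.** *There is $\mu\in\mathcal W$ for which all demands are at most $1$.*

*Proof.* Apart from factors $1/\mu_u$, the demands are expectations of bounded functions of finitely many instances. They depend on $\mu$ only through the law of the rounded weights, so they are continuous in $\mu$.

Order the demand vectors as $g^{\rm home},g^{\rm off},g^0,\dots,g^H,g^\infty$. Multiply each by the cutoff $\min\{1,(2-G)^+\}$, where $G$ is the largest entry of any earlier vector, and $G=0$ for the first. Let $g(\mu)$ be the sum of the results. A positive cutoff implies that all earlier demands are below $2$. So Lemma 14 gives $\sum_u\mu_ug_u(\mu)\le m$ throughout $\mathcal W$.

By Brouwer's theorem, the map
$$\mu_u\ \mapsto\ 1+m\,\frac{\mu_u-1+(g_u(\mu)-1)^+}{m+\sum_v(g_v(\mu)-1)^+}$$
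has a fixed point in $\mathcal W$. There $(g_u-1)^+=t(\mu_u-1)$ for all $u$ and some $t\ge0$. If $t>0$, then $g_u>1$ whenever $\mu_u>1$. This gives $\sum_u\mu_ug_u>\sum_u(\mu_u-1)=m$, which is impossible. Hence $g\le1$. By induction along the order, every cutoff equals $1$ and every demand is at most $1$. ∎

## C Proof of Theorem 3

Throughout this section $\mu$ is any good weight vector, and we consider the real execution of one copy of the core.

**Lemma 16.** *The probability that some cluster dies is at most $3m2^{-3L}$.*

*Proof.* By Lemma 10 and the Chernoff bound, except with probability $me^{-3L}$, every resource is large for $O(L)$ jobs. A cluster with at most $3L$ seeds then has $O(z^3)\le N$ blocked jobs. So the first death, if any, creates a cluster with more than $3L$ seeds out of live clusters. Call an episode that ends in this way *fatal*. Fatal episodes of one run have disjoint resource sets, so a run has at most $m$ of them.

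Let $F_{\mathcal S}$ be the event that $\mathrm{Run}(\mathcal S,X)$ has a fatal episode with seed set $\mathcal S$. Suppose the real execution has such an episode. Then the jobs in the seeds of $\mathcal S$ have distinct indices, occur in $X$, and are not blocked by $\mathcal S$. By locality $F_{\mathcal S}$ holds, and it still holds if these jobs are made empty. Each index is empty with probability at least $1/2$. So the probability of such a real episode is at most
$$\Big(\prod_{S\in\mathcal S}\prod_{J\in S}2\lambda(J)\Big)\Pr[F_{\mathcal S}]\le2^{-3L}\,\nu(\mathcal S)\Pr[F_{\mathcal S}],$$
by part 3 of Lemma 10. Lemma 11 with $a=\infty$ gives $\sum_{\mathcal S}\nu(\mathcal S)\Pr[F_{\mathcal S}]\le2m$. ∎

For a blocked job $j$, let $y_j$ and $U_j$ be the ceiling and the resource set of the state at which it makes its final proposal.

**Lemma 17.** *Suppose no cluster dies. Each blocked job $j$ can be assigned fractionally to options available at its final proposal, so that the following holds. For every $u$, the jobs $j$ with $u\in U_j$ put visible load at most*
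$$\Lambda=58K\log(2+H)+\mathrm{OPT}$$
*on $u$.*

*Proof.* Jobs with $y_j>H$ take their options from an optimal solution of the whole input. They contribute at most $\mathrm{OPT}$.

For any other job, let $\sigma(j)=[a,a+\ell)$ be the longest slab containing $h(j)$ with $a+10\ell\le y_j$. It exists because $y_j\ge h(j)+20$. The slab of twice the length does not qualify, so
$$a+10\ell\le y_j<a+20\ell.\tag{4}$$
Thus $\sigma(j)$ was tested at the final state of $j$, and it passed. Among the states containing $j$, take the last at which $\sigma(j)$ passed. Assign $j$ as in a fixed solution of that test. By (4), the options used were available to $j$.

Fix $u$. The states containing $u$ form a chain with nondecreasing ceilings. All jobs with $u\in U_j$ and the same slab therefore use the same solution, and together they put visible load at most $K$ on $u$. There are at most $\log(2+H)$ lengths of tested slabs. It remains to show that at most $58$ slabs of each length $\ell$ contribute.

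Consider the jobs with $u\in U_j$ and slab length $\ell$ that put positive visible load on $u$. Each of them satisfies $\mu_u\le2NR^{y_j}\le R^{y_j+1}$.

First take those with $R^{y_j}<2\mu_uR^{25\ell}$. Their ceilings lie in an interval of length $25\ell+2$. By (4), they use at most $38$ slabs.

Among the other jobs, let $y^*$ be the least ceiling $y_j$. The resource $u$ received the stamp $y^*$, and $R^{y^*}\ge2\mu_uR^{25\ell}$. Suppose one of these jobs has a slab starting at some $a\ge y^*$. Then $y_j>y^*$, so the stamp was given before the test from which $j$ takes its assignment. Hence $u$ was forbidden for $j$ in that test, a contradiction. So $a<y^*\le y_j<a+20\ell$ for all these jobs, which allows at most $20$ slabs. ∎

**Proof of Theorem 3.** Good weights exist by Theorem 15. We bound the load of the first schedule in four parts.

*Jobs served at home.* A slot $(u,s)$ receives at most $k_s$ such jobs. Entries above $1/L$ therefore contribute at most $\sum_sk_s2^{-s}=O(\log L+B)=O(\Delta)$. By the Chernoff bound and $g^{\rm home}\le2$, the smaller entries contribute $O(1)$ to every resource, except with probability $me^{-3L}$.

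*Invisible entries of blocked jobs.* Fix $u$. Let $\pi_1,\pi_2,\dots$ be the selection probabilities of $u$ in successive Touch steps, and let $\xi_1,\xi_2,\dots\in\{0,1\}$ be the outcomes. The products $\prod_ie^{\pi_i/2}2^{-\xi_i}$ form a supermartingale, since $e^{\pi/2}(1-\pi/2)\le1$. If no cluster dies, then $\sum_i\xi_i\le3N$, because every proposal that selects $u$ belongs to the final cluster of $u$. So, except with probability $e^{-3L}$, we have $\sum_i\pi_i\le6N+6L$. The invisible load on $u$ is at most $\sum_i\pi_i/N=O(1)$.

*Visible entries of blocked jobs.* Suppose no cluster dies. Fix a final cluster with resource set $U$ and visible loads $x$. When an option is assigned, none of its visible resources lies in another cluster. So the quantity minimized in the final Propose step is the true increase of $\sum_{u\in U}x_u^q$.

Compare each choice with the assignment of Lemma 17. The cluster's load vector vanishes outside $U_j$ at that time, and all entries of the comparison options are at most $\Lambda$. Hence
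$$\sum_{u\in U}x_u^q\le q\Lambda\sum_{u\in U}(x_u+\Lambda)^{q-1}+Nd\,q\Lambda^q.$$
Apply Lemma 7 with $Nd$ additional coordinates of load zero. Since $|U|+Nd\le2z^6$ and $q=\lceil\log z\rceil$, we get $\max_ux_u=O(q\Lambda)=O(\Delta(r+\mathrm{OPT}))$.

*Huge jobs.* With probability at least $1/2$ there is no huge job, so their expected number is at most $\ln2$. Except with probability $e^{-3L}$, there are at most $3L+3$ of them. Lemma 7 with $|V|=O(z)$ then bounds their makespan by $O(\Delta\,\mathrm{OPT})$.

Let $F$ be the union of the exceptional events above and in Lemma 16, over both copies of the core. Its probability is $O(m2^{-3L})\le\delta$. Together with (1), this proves the first claim.

Now let $\delta=1/m$. By (1), it remains to bound $\log m\cdot\mathbb E[\mathbf 1_F\mathrm{OPT}]$. Let $b_j$ be the optimal makespan of job $j$ alone if it is huge, and $0$ otherwise. Then $\mathrm{OPT}\le2+f+\sum_jb_j$, where $f$ refers to the whole input. Lemma 8 and the Cauchy–Schwarz inequality give $\mathbb E[\mathbf 1_F(2+f)]=O(\sqrt\delta)$.

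If job $j$ is huge, both copies see the empty job at index $j$. Conditioning on the value of a huge job $j$ therefore at most doubles the failure probability of each copy. The Chernoff bound still applies to the number of other huge jobs. So $\mathbb E[\mathbf 1_Fb_j]=O(\delta)\,\mathbb Eb_j$. Finally,
$$\mathbb E[\mathrm{OPT}]\ge\sum_j\mathbb E[b_j\mathbf 1\{\text{no other job is huge}\}]\ge\tfrac12\sum_j\mathbb Eb_j.$$
Thus $\log m\cdot\mathbb E[\mathbf 1_F\mathrm{OPT}]=O(1+\mathbb E[\mathrm{OPT}])$. ∎

## D Learnability of the Weights

**Proof of Theorem 4.** Let $T$ be the empirical $3/4$-quantile of $\mathrm{OPT}$ on $O(\log(1/\delta))$ samples. With probability at least $1-\delta/2$, we have $\Pr[\mathrm{OPT}\le T]\ge1/2$ and $\Pr[\mathrm{OPT}\ge T]\ge1/8$. Then $T$ is valid and at most $8\,\mathbb E[\mathrm{OPT}]$. Fix it and use fresh samples from now on. By Appendix C, it suffices to find good weights.

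For a given $\mu$, each demand is the mean of a statistic of $\mathrm{poly}(m,L)$ independent instances. These are $X$ and the copies that generate $\mathcal P$. The statistics have variance $\mathrm{poly}(m,L)$. Indeed, those for $g^{\rm home}$ and $g^{\rm off}$ are $O(m)(1+f)$, and every stamp satisfies $R^y\le\max\{m^2,4mR^{21}\}$.

For one job, the laws of the rounded weights under $\mu$ and $\mu'$ have total variation distance at most $\|\mu-\mu'\|_1$. So the demands are $\mathrm{poly}(n,m,L)$-Lipschitz in $\mu$. By Theorem 15, a net of $\mathcal W$ of size $\mathrm{poly}(n,m,L)^m$ contains a point whose demands are all at most $3/2$.

Estimate every demand at every net point by a median of means, using the same samples throughout. By a union bound, $\mathrm{poly}(m,L,\log n)$ samples make all errors at most $1/4$, with probability at least $1-\delta/2$. Output a net point whose estimates are all at most $7/4$. Such a point exists, and it is good. ∎

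## E Proofs of the Lower Bounds

**Proof of Theorem 6, part 1.** Take the largest $k$ with $k^k\le d$, and use the resources $[k]^k$. Job $t\in[k]$ has an independent uniform label $x_t\in[k]$. It has one option for each guess $(g_{t+1},\dots,g_k)$ of the later labels. This option puts load $1$ on every resource $v$ with $v_t=x_t$ and $v_i\ne g_i$ for all $i>t$.

If all guesses are correct, a resource $v$ is loaded only by the last job $t$ with $v_t=x_t$. So $\mathrm{OPT}=1$. An online guess is independent of the later labels. The resource $(x_1,\dots,x_k)$ therefore has expected load $\sum_t(1-1/k)^{k-t}\ge k/e$. ∎

**Proof of part 2.** We randomize the classical halving construction (compare [1, 5]). A gadget is a directed path containing $2^k$ *leaf edges*, with a spacer edge between consecutive ones. Place a complete binary tree over the leaf edges. Each internal node $v$ gets a new source $s_v$ and a new sink $t_v$. For each child of $v$, add an edge from $s_v$ to the start of the child's interval, and an edge from the end of that interval to $t_v$. Every path from $s_v$ to $t_v$ traverses the whole interval of at least one child.

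For $i=0,\dots,k-1$, request $i$ is the pair $(s_v,t_v)$ for an independent uniform node $v$ of depth $i$.

Offline, each request takes the child whose subtree contains fewer requested nodes. Along a path from the root to a leaf, each request that uses the leaf at least halves this count. A spacer edge carries no more than the adjacent leaf edges. So $\mathrm{OPT}\le1+\log k$ always.

With probability $2^{-k(k-1)/2}$, the requested nodes form a path in the tree. Condition on this, and extend the path to a uniformly random leaf. At each request, the next node of the path is a uniformly random child given the past. So the leaf has expected load at least $k/2$. Its load never exceeds $k$, so it is at least $k/4$ with probability at least $1/3$.

Present $2^{k^2}$ disjoint gadgets in succession. With constant probability, one of them reaches load $k/4$. The ratio is thus $\Omega(k/\log k)$. Taking $k=\lfloor\frac12\log d\rfloor$ keeps the depth at most $d$ and the number of edges at most $m$. ∎

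**Proof of part 3.** Let $k=\lfloor\log(\log m/(12b))\rfloor$. We may assume $k\ge1$. Put $\pi_i=2^{-2^i}$, $\alpha_i=\pi_{i+1}^b$ and $\ell=\alpha_k^{-3}\le\sqrt m$. There are $\ell$ *leaf* machines, and for each $i\in[k]$ there is a pool of $\ell\alpha_i^3$ machines. One further machine receives $b$ forced jobs, so $\mathrm{OPT}\ge b$.

In round $i=1,\dots,k$, each leaf gets $b$ jobs. Each is independently *active* with probability $\pi_i$ and empty otherwise. An active job has unit size and may use its leaf or any machine of pool $i$.

Call a leaf *$i$-crowded* if it has at least $6b$ active jobs after round $i$. Their expected number is at most $2b\pi_{i+1}$, so this has probability at most $(e\pi_{i+1}/3)^{6b}\le\alpha_i^6$. Offline, spread the round $i$ jobs of the $i$-crowded leaves evenly over pool $i$, and keep all other jobs on their leaves. Each leaf has load below $7b$. The expected largest pool load is at most $1+b\sum_i\alpha_i^3$. Hence $\mathbb E[\mathrm{OPT}]=\Theta(b)$.

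Now let $Y$ be the online makespan. Let $S_i$ be the set of leaves whose jobs are all active in rounds $1,\dots,i$. A leaf is in $S_i$ with probability $\beta_i=\prod_{i'\le i}\pi_{i'}^b\ge\alpha_i$. Put $M=\mathbb E|S_k|=\ell\beta_k\ge4$.

In round $i$, the leaves of $S_i$ send at most $\ell\alpha_i^3Y$ work to the pool. Each of them remains in $S_k$ with probability $\beta_k/\beta_i$, independently of the past. So the expected total load on $S_k$ is at least
$$Mkb-\sum_i\ell\alpha_i^3\frac{\beta_k}{\beta_i}\,\mathbb EY\ \ge\ M(kb-\mathbb EY).$$
This load is also at most $\min\{Y,kb\}\,|S_k|\le YM+kb\,(|S_k|-M)^+$. Since $|S_k|$ is binomial, the expectation of this bound is at most $M\,\mathbb EY+kb\sqrt M$. Comparing the two estimates gives $\mathbb EY\ge kb/4$. ∎
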